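# When Does the Eigenspectrum Determine the Test Error of Kernel Ridgeless Regression?

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the analysis of ridgeless regression by Cheng, Lucchi, Kratsios and Belius, passing from polynomial to exponential eigen-decay costs a factor $N$, the sample size, in both the condition number and the test error. We ask what is special about this factor. For independent sub-Gaussian features and an arbitrary spectrum, we prove three results. (i) The noise error has an explicit order, tied to the condition number, and $N$ is the largest order possible. (ii) The error is asymptotically deterministic if and only if its order is $o(N)$. At order $N$ every limit law is atomless, so no deterministic equivalent exists. (iii) The law of the error is nevertheless asymptotically that of the Gaussian design, uniformly over all spectra.

## 1 Introduction

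Much of the theory of kernel regression predicts the test error from the kernel eigenvalues alone. The underlying assumption is that, for large samples, neither the particular training set nor the distribution of the features matters. For independent features this has been proved under regularity conditions that cover polynomial decay. Much less is known for faster decay, where overfitting is catastrophic.

**Contributions.** We impose no decay or regularity condition on the spectrum, which may depend on $N$ and have infinite rank.

1. We find the order of the noise error for every spectrum and relate it to the smallest eigenvalue of the kernel matrix (Theorem 4.1).
2. We give a necessary and sufficient condition for the error to have a deterministic equivalent (Theorem 4.2).
3. We prove universality in distribution, including where concentration fails. For exponential decay, the error divided by $N$ converges to a universal atomless law (Theorem 4.3).

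**Motivation.** For polynomial decay, Cheng et al. [1] obtain condition number $O(\lambda_1/\lambda_N)$ and test error $\Theta(1)$. For exponential decay, they obtain condition number $\Theta(N\lambda_1/\lambda_N)$ with Gaussian features, and state a lower bound of order $N$ on the test error. Why does the same factor appear twice, and does anything change when the error reaches it? We show that $N$ is a ceiling, and that the spectrum stops determining the error exactly at this ceiling.

**Organization of the Paper.** Section 2 reviews earlier work and Section 3 fixes the model. Section 4 states the theorems, Section 5 gives examples, and Section 6 discusses their scope. Appendix A contains the proofs and Appendix B the standard tools.

## 2 Previous Work

### 2.1 Spectral Predictions

Mallinar et al. [2] introduced the benign, tempered and catastrophic regimes using the eigenlearning formula of [3], which is studied further in [4]. Up to a shift of $N$ by $1/2$, that formula is our $v$ in Section 3. These papers take the formula as an ansatz.

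### 2.2 Rigorous Test Error Bounds

The bounds of [5, 6] and their recent extension [7] are sharp while the variance is at most a constant. They do not give its order once it diverges. The lower bound of order $N$ in [1] is derived from [6] with a normalized effective rank of order $1/N$. The constants in [6] depend on that rank, so we prove this lower bound independently.

Cheng and Montanari [8] and C. Cheng [9] prove dimension-free deterministic equivalents. Their errors grow with the ratio of $\lambda_{\lfloor\eta N\rfloor}$, for some $\eta<1/2$, to the scale of the regularization. At the scale of the effective ridge, this ratio is superpolynomial already for $\lambda_k=e^{-\sqrt k}$.

### 2.3 Random Matrices

We use compressible vectors as in Rudelson and Vershynin [10], and a barrier of the kind used in [11, 12]. Recovering an inverse matrix from a few random probes is an idea of Tao and Vu [13]. Nguyen and Vu [14] showed that the normal vector of a hyperplane with i.i.d. entries has asymptotically Gaussian coordinates. Lemma A.4 adapts their projection argument to fixed codimension and non-identical entries. The least singular value of square designs with general covariance is studied in [15, 16].

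### 2.4 Comparison to Other Results

| | [1] | [5, 6, 7] | [8, 9] | This paper |
|---|---|---|---|---|
| Spectra | polynomial, exponential | all | regular | all |
| Order of a diverging error | lower bound | no | where their conditions hold | always |
| Exact criterion for concentration | no | no | no | yes |
| Universal law without concentration | no | no | no | yes |

## 3 Setting

A *spectrum* is a summable sequence $\lambda_1\ge\lambda_2\ge\dots\ge0$ with $\lambda_N>0$. Let $\Lambda=\operatorname{diag}(\lambda_k)$. The design $\Psi$ has one column per sample and one row $\psi_k\in\mathbb R^N$ per feature.

**Assumption 3.1 (Sub-Gaussian design).** The entries of $\Psi$ are independent, with mean zero, variance one and sub-Gaussian norm at most $\kappa$.

The entries may be discrete and need not be identically distributed. Put
$$K=\Psi^\top\Lambda\Psi,\qquad W=\Lambda\Psi K^{-1},\qquad V=\|W\|_F^2 .$$
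The vector $Wy$ minimizes $\sum_k\theta_k^2/\lambda_k$ subject to $\Psi^\top\theta=y$. It lists the coefficients of the minimum norm interpolant of $y$. The proofs show that $K$ is invertible with probability tending to one, and otherwise $V$ may be defined arbitrarily.

With noise variance $\sigma^2$, the test error is $\mathcal R=\mathcal B+\sigma^2V$ [1]. The bias satisfies $\mathcal B\le\lambda_1\|f^\star\|_{\mathcal H}^2$, because noiseless interpolation is an orthogonal projection in the RKHS $\mathcal H$. For a fixed kernel and target in $\mathcal H$, we therefore have $\mathcal R\sim\sigma^2V$ whenever $V\to\infty$.

**Definition 3.2.** The *effective ridge* $\tau>0$, the *width* $D$ and the *predicted error* $v$ are given by
$$L_k=\frac{\lambda_k}{\lambda_k+\tau},\qquad \sum_kL_k=N-\tfrac12,\qquad D=\sum_kL_k(1-L_k),\qquad v=\frac{\sum_kL_k^2}{D}.$$

The width counts the modes that are only partly learned. Since $1+v=(N-\frac12)/D$, we have $v=o(N)$ exactly when $D\to\infty$. The shift by $\frac12$ forces $D\ge\frac14$ (see (1) below), so $v\le4N$.

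## 4 Main Result

### 4.1 Test Error and Condition Number

**Theorem 4.1 (Order of the error).** For every $\delta>0$ there is $C=C(\delta,\kappa)$ such that, for all $N\ge C$ and every spectrum, with probability at least $1-\delta$ the three ratios
$$\frac Vv,\qquad \frac{(1+V)\,s_{\min}(K)}{N\tau},\qquad \tau\operatorname{tr}K^{-1}$$
lie in $[C^{-1},C]$. In particular, $V=O_P(N)$ uniformly over all spectra.

*Proof Idea:* When $D\to\infty$, we exclude small eigenvalues with a barrier and then remove one feature at a time. When $D$ is bounded, we reduce to a design with $N+O(1)$ features. See Sections A.2–A.5. $\square$

For a fixed spectrum, $s_{\max}(K)/N\to\lambda_1$ by the law of large numbers. Hence, in probability,
$$\frac{s_{\max}(K)}{s_{\min}(K)}\asymp\frac{\lambda_1}{\tau}\,(1+V).$$
Both families in [1] have $\tau\asymp\lambda_N$, which explains why the same factor appears twice there. The theorem also shows that the order of $1+V$ is that of $N/(s_{\min}(K)\operatorname{tr}K^{-1})$, which can be computed without labels.

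### 4.2 Deterministic versus Random Overfitting

**Theorem 4.2 (Dichotomy).** Consider any sequence of spectra and designs with $N\to\infty$ and $\kappa$ fixed.

1. If $v=o(N)$, then $V/v\to1$ in probability.
2. If $\liminf v/N>0$, then $V/N$ is tight and every subsequential limit law is atomless.

Consequently, there are deterministic $a_N$ with $V/a_N\to1$ in probability if and only if $v=o(N)$.

*Proof Idea:* Part 1 is Proposition A.3, which needs no rate for $D\to\infty$. For part 2, we pass to Gaussian features and condition on all samples but one. The error is a rational function of the last sample, and a divisibility argument shows that it cannot be asymptotically constant (Proposition A.9). $\square$

### 4.3 Gaussian versus Sub-Gaussian Features

Let $V^g$ be the error of the standard Gaussian design with the same spectrum.

**Theorem 4.3 (Universality).** The bounded Lipschitz distance between the laws of $\log V$ and $\log V^g$ tends to zero as $N\to\infty$, uniformly over all spectra and all designs satisfying Assumption 3.1.

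If $\lambda_k=e^{-ak}$ with $a>0$, then $V/N$ converges in distribution to an atomless law on $(0,\infty)$ that depends only on $a$.

*Proof Idea:* For rank $N+O(1)$, we append a few Gaussian label vectors to $\Psi$. Their interpolants are ratios of weighted polynomial averages in the coordinates of the resulting null space. These coordinates are asymptotically Gaussian (Lemmata A.4 and A.5). $\square$

## 5 Examples

Comparing the sums in Definition 3.2 with integrals gives the following. All limits for $V$ are in probability or in law.

| $\lambda_k$ | $D$ | $V$ |
|---|---|---|
| $k^{-\alpha}$, $\alpha>1$ | $\sim N/\alpha$ | $\to\alpha-1$ |
| $k^{-\log k}$ | $\sim N/(2\log N)$ | $\sim2\log N$ |
| $e^{-k^\beta}$, $0<\beta<1$ | $\sim N^{1-\beta}/\beta$ | $\sim\beta N^\beta$ |
| $e^{-ak}$ | bounded | $V/N$ has a random limit |
| $e^{-k^\beta}$, $\beta>1$ | bounded | random, of order $N$ |

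The first row is the known tempered value. The last three show that faster decay raises the order of the error until the decay is exponential, and no further.

## 6 Discussion

### 6.1 The Gaussian Design Assumption

A spectral prediction replaces the features by Gaussians and then replaces a random error by a number. For independent sub-Gaussian features, the first step is always valid to leading order. The second is valid exactly when the number of partly learned modes diverges.

### 6.2 Limitations

Independence is essential to the proofs, and we make no claim about the dependent eigenfunctions of a kernel in fixed dimension. The results give no rates and do not concern expectations. For example, $\mathbb EV=\infty$ for a square Gaussian design.

### 6.3 Future Research

We have no closed form for the limit law in Theorem 4.3. It also remains to determine the fluctuations of $V/v$ when $D\to\infty$ slowly.

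## References

1. T. S. Cheng, A. Lucchi, A. Kratsios, D. Belius. Characterizing overfitting in kernel ridgeless regression through the eigenspectrum. arXiv:2402.01297.
2. N. Mallinar et al. Benign, tempered, or catastrophic: a taxonomy of overfitting. arXiv:2207.06569.
3. J. Simon, M. Dickens, D. Karkada, M. DeWeese. The eigenlearning framework. *TMLR*, 2023.
4. L. Zhou, J. Simon, G. Vardi, N. Srebro. An agnostic view on the cost of overfitting in (kernel) ridge regression. arXiv:2306.13185.
5. P. Bartlett, P. Long, G. Lugosi, A. Tsigler. Benign overfitting in linear regression. *PNAS*, 2020.
6. A. Tsigler, P. Bartlett. Benign overfitting in ridge regression. *JMLR*, 2023.
7. J. Kim, H. Fu, P. Bartlett, J. Lee, J. Wu. Principal component regression dominates all monotone spectral filters for linear regression. arXiv:2609.39440.
8. C. Cheng, A. Montanari. Dimension free ridge regression. arXiv:2210.08571.
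9. C. Cheng. Dimension-free spectral laws and the risk of spectral filters. arXiv:2611.21254.
10. M. Rudelson, R. Vershynin. The Littlewood–Offord problem and invertibility of random matrices. *Adv. Math.*, 2008.
11. N. Srivastava, R. Vershynin. Covariance estimation for distributions with $2+\varepsilon$ moments. *Ann. Probab.*, 2013.
12. D. Chafaï, K. Tikhomirov. On the convergence of the extremal eigenvalues of empirical covariance matrices with dependence. *PTRF*, 2018.
13. T. Tao, V. Vu. Random matrices: the distribution of the smallest singular values. *GAFA*, 2010.
14. H. Nguyen, V. Vu. Normal vector of a random hyperplane. arXiv:1604.04897.
15. B. Letwin, A. R. Polavarapu. On the smallest singular value of the product of random and deterministic matrices. arXiv:2607.06785.
16. C. Häggblom. Ultra-hard-edge universality under deterministic preconditioning. arXiv:2610.31143.
17. M. Rudelson, R. Vershynin. Hanson–Wright inequality and sub-Gaussian concentration. *ECP*, 2013.
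18. R. Vershynin. Introduction to the non-asymptotic analysis of random matrices. arXiv:1011.3027.
19. C.-G. Esseen. On the Kolmogorov–Rogozin inequality for the concentration function. *Z. Wahrsch.*, 1966.
20. Z. Bai, J. Silverstein. *Spectral Analysis of Large Dimensional Random Matrices*. Springer, 2010.
21. S. Szarek. Spaces with large distance to $\ell_\infty^n$ and random matrices. *Amer. J. Math.*, 1990.

# Appendix

## A Proof

### A.1 Conventions and Identities

Every statement concerns an arbitrary sequence of instances with $N\to\infty$ and $\kappa$ fixed. "Whp" means with probability tending to one. Constants $c,C$ may change between lines. Facts (F1)–(F5) and Lemmata B.1–B.3 are in Appendix B.

Rescaling the spectrum does not change $W$, so we take $\tau=1$. Let $\omega_k=L_k(1-L_k)$ and $h=\#\{k:\lambda_k>1\}$. Since $\min(\lambda_k,\lambda_k^{-1})\le4\omega_k$, $\min(L_k,1-L_k)\le2\omega_k$ and $L_k\le\min(1,\lambda_k)$, we have
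$$\sum_{k\le h}\lambda_k^{-1}+\sum_{k>h}\lambda_k\le4D,\qquad \tfrac12\le|h-N+\tfrac12|\le2D,\qquad\sum_{k\ge N}\lambda_k\ge\tfrac12.\tag{1}$$

For $\lambda_k>0$ and $z<s_{\min}(K)$, put $G=(K-z)^{-1}$ and
$$F_k(z)=(\lambda_k\psi_k^\top G\psi_k-L_k)/\omega_k .$$
Then $F_k'(z)=(1+\lambda_k)^2|G\psi_k|^2\geq0$. Expanding $\operatorname{tr}KG$, $\operatorname{tr}KG^2$ and $\|W\|_F^2$ gives
$$\sum_k\omega_kF_k(z)=\tfrac12+z\operatorname{tr}G,\quad\sum_k\omega_kF_k'(z)=\operatorname{tr}G+z\operatorname{tr}G^2,\quad V=\sum_kL_k^2F_k'(0).\tag{2}$$

Let $K^{(k)}=K-\lambda_k\psi_k\psi_k^\top$. For $z<s_{\min}(K^{(k)})$, put $H=(K^{(k)}-z)^{-1}$ and $q=\psi_k^\top H\psi_k$. The Sherman–Morrison formula and interlacing give
$$F_k(z)=f_k(q),\quad F_k'(z)=f_k'(q)\,\psi_k^\top H^2\psi_k,\quad0\le\operatorname{tr}H^j-\operatorname{tr}G^j\le\|H\|^j\quad(j=1,2),\tag{3}$$
where $f_k(q)=(1+\lambda_k)(q-1)/(1+\lambda_kq)$. The derivative $f_k'(q)=(1+\lambda_k)^2/(1+\lambda_kq)^2$ lies between $1$ and $q^{-2}$. Moreover,
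$$1-q^{-1}\le f_k(q)\le q-1,\qquad\text{and}\qquad f_k\ge-2,\ \ f_k'\le4\ \text{ for }k>h.\tag{4}$$

Write $X_k=o_u(1)$ if $\sup_k\mathbb P(|X_k|>\epsilon)\to0$ for every $\epsilon>0$. We use two consequences of Markov's inequality, for deterministic probability weights $\pi_k$.

*Averaging.* If $X_k=o_u(1)$ and $\sup_k\mathbb E[X_k^2;\Omega]\le C$ with $\mathbb P(\Omega)\to1$, then $\sum_k\pi_kX_k\to0$ in probability.

*Lower tails.* If $X_k\ge0$, then
$$\mathbb P\Big(\sum_k\pi_kX_k\le\epsilon/2\Big)\le2\sup_k\mathbb P(X_k\le\epsilon).\tag{5}$$

### A.2 Diverging Width

Throughout this subsection, $D\to\infty$.

**Lemma A.1.** There is an event $\Omega$ with $\mathbb P(\Omega)\to1$ on which $\frac13\le\operatorname{tr}(K+D)^{-1}\le1$, and
$$\sup_k\mathbb E\big[F_k(-D)^2+D^2F_k'(-D)^2;\Omega\big]\le C .$$

*Proof.* Take $z=-D$. Let $m=\operatorname{tr}G$, let $H_k,q_k$ be as in (3), and let $m_k=\operatorname{tr}H_k\in[m,m+1/D]$. Given $K^{(k)}$, the variable $q_k$ has mean $m_k$ and variance at most $Cm_k/D$, by (F1).

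By (2) and (4), $1\le m+D^{-1}\sum_k\omega_kq_k$. On $\{m<\frac13\}$ the right side is at most $\frac23+o_P(1)$. Hence $m\ge\frac13$ whp.

Next we find an event $\Omega'$, holding whp, with $\mathbb E[q_k^{-2};\Omega']\le C$ for all $k\le h$. Note that $h\le3N$.

- If $D\ge\sqrt N$, then (F1) gives $\mathbb P(q_k<\frac16,\ m_k\ge\frac13)\le2e^{-cD}$, and a union bound suffices.
- If $D<\sqrt N$, then (1) gives $h\ge0.9N$ and $\lambda_j\ge c\sqrt N$ for $j\le N/2$. By Lemma B.1, outside probability $e^{-cN}$, the spectral subspace of $K^{(k)}$ below $cN^{3/2}$ is spread. When $m_k\ge\frac13$, the restriction of $H_k$ to it has trace at least $\frac14$ and norm at most $1/D$. Apply Lemma B.2 with $a=2$ and take a union bound.

By (4), the negative parts $(F_k)_-$ are now bounded in $L^2$ on $\Omega'$. On $\{m>1\}$ we have $q_k/m_k=1+o_u(1)$, so $(F_k)_-=o_u(1)$. Averaging gives $D^{-1}\sum\omega_kF_k\ge-o_P(1)$ on this event. By (2) the left side equals $1/(2D)-m$, so $m\le1$ whp.

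On the intersection of these events, $m_k\le2$, so $q_k$ is bounded in $L^2$. The claim follows from (4) and
$$DF_k'\le q_kf_k'(q_k)\le4q_k+\mathbf 1_{k\le h}\,q_k^{-1}.\qquad\square$$

**Lemma A.2.** We have $\inf_k\mathbb P\big(s_{\min}(K^{(k)})\ge D/6\big)\to1$.

*Proof.* For $A\succeq0$, let $\zeta(A)$ be the largest $x\le s_{\min}(A)-D^{1/4}$ with $\operatorname{tr}(A-x)^{-1}\le2$. Put
$$z=\zeta(K),\qquad z_k=\zeta(K^{(k)})\le z,\qquad G=(K-z)^{-1},\qquad H_k=(K^{(k)}-z_k)^{-1}.$$
On $\Omega$ we have $z_k\ge-D$ and $\operatorname{tr}H_k\in[\frac13,2]$. Since $\|H_k\|\le D^{-1/4}$, (F1) gives $\psi_k^\top H_k\psi_k=\operatorname{tr}H_k+o_u(1)$.

*Step 1: removing a feature barely moves the barrier.* Let $\eta=D^{1/8}$ and $\tilde H=(K^{(k)}-z_k-\eta)^{-1}$. Then
$$H_k+\eta H_k^2\preceq\tilde H\preceq(1+o(1))H_k.$$
Let $P=I$ if $\operatorname{tr}H_k=2$. Otherwise $\|H_k\|=D^{-1/4}$, and we let $P$ project onto a top eigenvector of $H_k$.

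If $z\ge z_k+\eta$, then in both cases $\operatorname{tr}P(K-z_k-\eta)^{-1}\le\operatorname{tr}PH_k$. By Sherman–Morrison, this implies
$$\eta\,\operatorname{tr}(PH_k^2)\ \psi_k^\top H_k\psi_k\le\psi_k^\top\tilde HP\tilde H\psi_k .$$
The right side has conditional mean at most $2\operatorname{tr}PH_k^2$. Hence $\sup_k\mathbb P(z\ge z_k+\eta)\to0$.

Off that event, $(K^{(k)}-z)^{-1}$ commutes with $H_k$ and lies between $H_k$ and $\tilde H$. Put $\chi_k=\psi_k^\top H_k^2\psi_k/\operatorname{tr}H_k^2$. Then (3) and $\operatorname{tr}G\le2$ yield
$$\psi_k^\top(K^{(k)}-z)^{-1}\psi_k=\operatorname{tr}G+o_u(1),\qquad\frac{F_k'(z)}{\operatorname{tr}G^2}\ge\big(\tfrac14-o_u(1)\big)\chi_k.\tag{6}$$

*Step 2: the case $\operatorname{tr}G=2$.* Here (4) and (6) give $F_k(z)\ge\frac12-o_u(1)$. Also $F_k(z)\ge F_k(-D)$ on $\Omega$, so averaging applies to $(\frac12-F_k(z))_+$. By (2), $z\ge D/4-o_P(D)$ on this event.

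*Step 3: the remaining case.* Let $\phi:\mathbb R\to[0,1]$ be Lipschitz, equal to $1$ below $0.18$ and to $0$ above $0.2$. By Step 2, whp $\phi(z/D)>0$ forces $\operatorname{tr}G<2$, and hence $\|G\|=D^{-1/4}$. In that case (2) gives
$$\sum_k\frac{\omega_k}D\,\frac{F_k'(z)}{\operatorname{tr}G^2}\le\frac15+\frac2{\sqrt D}.\tag{7}$$

The variable $\chi_k$ is bounded in $L^2$ and has mean $1$ given $K^{(k)}$. Step 1 gives $\phi(z/D)=\phi(z_k/D)+o_u(1)$. Therefore $\mathbb E[\phi(z/D)\chi_k]=\mathbb E\phi(z/D)+o(1)$ uniformly in $k$, even after discarding events of uniformly vanishing probability.

Multiply (7) by $\phi(z/D)$, integrate over the event where it holds, and apply (6). As all terms are nonnegative,
$$\tfrac14\,\mathbb E\phi(z/D)\le\tfrac15\,\mathbb E\phi(z/D)+o(1).$$
So $z\ge0.18D$ whp, and Step 1 finishes the proof. $\square$

**Proposition A.3.** In probability, $\operatorname{tr}K^{-1}\to1$, $D\operatorname{tr}K^{-2}\to1$ and $V/v\to1$. Moreover $D/6\le s_{\min}(K)\le2D$ whp.

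*Proof.* Work on $\Omega\cap\{s_{\min}(K)\ge D/6\}$, where $K^{-1}\preceq7(K+D)^{-1}$. There $m=\operatorname{tr}K^{-1}\in[\frac13,7]$ and $T=D\operatorname{tr}K^{-2}\le42$. Also $F_k'\le49F_k'(-D)$ on $[-D,0]$, so $F_k(0)$ and $DF_k'(0)$ are bounded in $L^2$ on this event.

For $H=(K^{(k)})^{-1}$, Lemma A.2, (3) and (F1) give
$$\psi_k^\top H\psi_k=m+o_u(1),\qquad D\,\psi_k^\top H^2\psi_k=T+o_u(1).$$
Averaging in the first identity of (2) yields $D^{-1}\sum\omega_kf_k(m)\to0$. By (4), $m\to1$. Hence $DF_k'(0)=T+o_u(1)$.

Averaging this with weights $\omega_k/D$ gives $m=T+o_P(1)$. Averaging it with weights proportional to $L_k^2$ gives $V/v=T+o_P(1)$. Finally, $s_{\min}(K)\le\operatorname{tr}K^{-1}/\operatorname{tr}K^{-2}$. $\square$

### A.3 Bounded Width

**Lemma A.4 (The null space is Gaussian).** Fix $r\ge1$, and let $\Phi$ be an $(N+r)\times N$ matrix satisfying Assumption 3.1. Whp $\ker\Phi^\top$ has dimension $r$. Let the columns of $Z/\sqrt N$ be a uniformly random orthonormal basis of it, and let $z_k\in\mathbb R^r$ be the rows of $Z$.

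1. Any fixed number of distinct rows converge jointly to independent $\mathcal N(0,I_r)$ vectors, uniformly in their indices.
2. For every integer $a\ge2$ and $\delta>0$, there is for large $N$ an event $\Omega$ of probability at least $1-\delta$ with $\max_k\mathbb E[|z_k|^{2a};\Omega]\le C$.

*Proof.* Fix a large $p$ and a set $I$ of $p+r$ indices containing the given ones. Let $Y$ consist of the rows of $\Phi$ in $I$, and $X$ of the other $N-p$ rows. By Lemma B.3, $X$ has full rank whp. Let $U$ be an orthonormal basis of $\ker X$, and put
$$\Gamma=YU,\qquad A=\tfrac pNX^+X^{+\top},\qquad Q=YAY^\top .$$
A vector $\theta$ lies in $\ker\Phi^\top$ exactly when $\Gamma^\top\theta_I=0$ and $\theta_{I^c}=-X^{+\top}Y^\top\theta_I$. So, if $O$ is a uniformly random orthonormal basis of $\ker\Gamma^\top$, we may take
$$Z_I=\sqrt p\;O\,\big(O^\top QO+p/N\big)^{-1/2}.\tag{8}$$

Apply Proposition A.3 to the design $X^\top$, with $N$ equal eigenvalues and $N-p$ samples. Its effective ridge is $(p+\frac12)/(N-p-\frac12)$, and its width tends to $p+\frac12$. By a diagonal argument, $\operatorname{tr}A\to1$ and $\operatorname{tr}A^2\to0$ in probability as $N\to\infty$ and then $p\to\infty$.

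*Gaussian $Y$.* Since $U^\top X^+=0$, the matrix $\Gamma$ is standard Gaussian and independent of $(X,YX^+)$. Thus $O$ is a uniform $r$-frame in $\mathbb R^{p+r}$. Given $X$ and $O$, the matrix $O^\top QO$ has mean $(\operatorname{tr}A)I_r$ and entries of variance at most $2\operatorname{tr}A^2$. Any fixed number of rows of $\sqrt p\,O$ are asymptotically independent standard Gaussians as $p\to\infty$. So (8) gives part 1.

*General $Y$.* Fix $p$. Let $B=[\,U,\sqrt{p/N}\,X^+]$, with rows $b_i$. Lemma B.3 gives $\|B\|_F=O_P(1)$, so $(\Gamma,Q)$ is tight. A smooth compactly supported function of $(\Gamma,Q)$, viewed as a function of $YB$, has third derivatives bounded independently of $N$. Replace the entries of $Y$ by Gaussians one at a time. By Taylor's formula, its expectation given $X$ changes by at most $C\sum_i|b_i|^3$. It therefore suffices to prove $\max_i|b_i|\to0$ in probability.

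Let $R=(X^\top X+\epsilon N)^{-1}$, and let $c_i$ be the columns of $X$. Cauchy–Schwarz, the bound $\|XB\|_F^2\le p$ and the Schur complement formula give
$$|b_i|^2\le R_{ii}\big(p+\epsilon N\|B\|_F^2\big),\qquad\frac1{\epsilon NR_{ii}}=1+c_i^\top(XX^\top-c_ic_i^\top+\epsilon N)^{-1}c_i .$$
By (F1) and a union bound, whp the last expression is at least $\operatorname{tr}(XX^\top+\epsilon N)^{-1}$ for every $i$. By (F4), this trace has a limit that tends to infinity as $\epsilon\to0$. Hence $\max_i|b_i|\to0$.

Thus $(\Gamma,Q)$ has the same subsequential limits as for Gaussian $Y$. In particular, $\Gamma$ has full rank whp. The conditional law of $(O,O^\top QO)$ is continuous in $(\Gamma,Q)$ at such $\Gamma$, and part 1 follows.

For part 2, fix $p\ge2a$. Part 1 gives $\|Z_I\|=O_P(1)$. For $k\notin I$ we have $z_k=-Z_I^\top Yx_k$, where $x_k$ is a column of $X^+$. Since $\mathbb E[|Yx_k|^{2a}\mid X]\le C|x_k|^{2a}$, Lemma B.3 applies. $\square$

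**Lemma A.5 (Rank $N+d$).** Fix $d\ge0$, and suppose that exactly $M=N+d$ eigenvalues are positive. Then $K$ is invertible whp, and $V/N$ is tight. The bounded Lipschitz distance between the laws of $V/N$ and $V^g/N$ tends to zero. If $d=0$, then $\operatorname{tr}K^{-1}=O_P(\sum_{k\le N}\lambda_k^{-1})$.

*Proof.* Append $J$ independent standard Gaussian rows $y_1,\dots,y_J$ to the $M$ rows of $\Psi$. Apply Lemma A.4 with $r=d+J$, and write $u_j=z_{M+j}$. The $u_j$ are linearly independent whp. Then every $y_j$ lies in the span of the $M$ rows, so $K$ is invertible.

By the variational description of $W$, we have $-Wy_j=(\langle z_k,c_j\rangle)_{k\le M}$, where $c_j\in\mathbb R^r$ minimizes $\sum_{k\le M}\langle z_k,c\rangle^2/\lambda_k$ subject to $\langle u_i,c\rangle=\delta_{ij}$ for all $i$. In particular,
$$|Wy_j|^2=N|c_j|^2-1.$$

For a $d$-subset $S$ of $\{1,\dots,M\}$, let $Z_S$ be the square matrix with rows $(z_k)_{k\in S},u_1,\dots,u_J$. Let $\pi_S$ be probability weights proportional to $\prod_{k\in S}\lambda_k^{-1}$. Then
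$$c_j=\frac{\sum_S\pi_S\det(Z_S)\operatorname{adj}(Z_S)\,e_{d+j}}{\sum_S\pi_S\det(Z_S)^2}.\tag{9}$$
This is Jacobi's formula for least squares. To obtain it, impose the constraints by a quadratic penalty, apply Cramer's rule and Cauchy–Binet, and let the penalty tend to infinity.

The numerators and the denominator in (9) are $\pi$-averages of fixed polynomials. Truncate these polynomials at level $\pm R$. By Lemma A.4(2), the resulting error vanishes in probability as $R\to\infty$, uniformly in large $N$.

Each joint moment of the truncated averages is an average of expectations of bounded continuous functions of boundedly many rows. By Lemma A.4(1), it differs by $o(1)$ from its value for i.i.d. Gaussian rows. So the numerators and denominator are jointly tight, and have the same subsequential limits as in this i.i.d. model. By (5), the denominator is bounded away from zero in probability.

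It follows that $J^{-1}\sum_j|c_j|^2$ is tight, with asymptotically the law of the i.i.d. model, whatever the design. Given $\Psi$, the average $J^{-1}\sum_j|Wy_j|^2$ has mean $V$ and variance at most $2V^2/J$. Letting $J\to\infty$ proves both claims about $V/N$.

For $d=0$ and $J=1$,
$$y_1^\top K^{-1}y_1=u_1^{-2}\sum_{k\le N}z_k^2/\lambda_k=O_P\Big(\sum_{k\le N}\lambda_k^{-1}\Big).$$
By Paley–Zygmund, the left side is at least $\frac12\operatorname{tr}K^{-1}$ with conditional probability at least $\frac1{12}$. $\square$

From here to the end of Section A.4, $D$ is bounded.

**Lemma A.6.** Both $\operatorname{tr}K^{-1}$ and $s_{\min}(K)$ are bounded, and bounded away from zero, in probability.

*Proof.* Fix an integer $p\ge2\sup D+4$, so that $n=N-p\le h$. For $k>n$, put $\nu_k=\min(4p\lambda_k,1)$. Some finite sum of the $\nu_k$ is at least $p$. Indeed, either $\nu_N=1$, or $\sum_{k\ge N}\nu_k\ge2p$ by (1).

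So there is a distribution on $p$-subsets $S$ of $\{k>n\}$ whose inclusion probabilities are at most $\nu_k$. Then $K\succeq\mathbb E_SK_S$, where
$$K_S=\sum_{k\le n}\lambda_k\psi_k\psi_k^\top+\frac1{4p}\sum_{k\in S}\psi_k\psi_k^\top .$$
By Lemma A.5 and (1), $\operatorname{tr}K_S^{-1}=O_P(1)$ uniformly in $S$. The function
$$A\mapsto1/\operatorname{tr}A^{-1}=\min\{\operatorname{tr}B^\top AB:\operatorname{tr}B=1\}\tag{10}$$
is concave and increasing, so (5) gives $\operatorname{tr}K^{-1}=O_P(1)$. This also bounds $1/s_{\min}(K)$.

Next, take $z=-x<0$ and $m=\operatorname{tr}(K+x)^{-1}$. By (2)–(4), $\frac12\le xm+\sum\omega_kq_k$. On $\{xm\le\frac14\}$, every $q_k$ has conditional mean at most $2/x$. So this event has probability at most $8D/x$, and $\operatorname{tr}K^{-1}$ is bounded away from zero in probability.

Finally, let $X$ consist of the first $n$ rows, and let $x_k$ be the columns of $X^+$. Comparing the eigenvalues of $K$ with those of $\sum_{k\le n}\lambda_k\psi_k\psi_k^\top$ gives
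$$\operatorname{tr}K^{-1}\le\frac p{s_{\min}(K)}+\sum_{k\le n}\frac{|x_k|^2}{\lambda_k}.$$
By Lemma B.3 and (1), the last sum has mean at most $C/p$ on an event holding whp. Taking $p$ large gives $s_{\min}(K)=O_P(1)$. $\square$

**Proposition A.7.** The conclusions of Lemma A.5 about $V/N$ hold for all spectra of bounded width.

*Proof.* Fix a large $d$ and let $t=\sum_{k>N+d}\lambda_k$. By (1), $t\le4D$ and $\lambda_k\le8D/d$ for $k>N+d$. Replace these eigenvalues by $d$ copies of $t/d$, and denote the resulting objects by $K'$ and $V'$. We claim that
$$V=\big(1+O_P(d^{-1/2})\big)V'+O_P(1)\tag{11}$$
as $N\to\infty$ and then $d\to\infty$. The proposition then follows from Lemma A.5, since the new rank lies between $N$ and $N+2d$.

Given the first $N+d$ rows, $K$ and $K'$ have the same conditional mean $\bar K$. Jensen's inequality for (10) gives
$$\mathbb P(\operatorname{tr}\bar K^{-1}>2R)\le2\,\mathbb P(\operatorname{tr}K^{-1}>R).$$
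So $\operatorname{tr}\bar K^{-1}$ is tight uniformly in $d$. For matrices $A,B$ determined by these rows, independence of the other rows gives the conditional bound
$$\mathbb E\|A(K-\bar K)B\|_F^2\le C\sum_{k>N+d}\lambda_k^2\,\|A\|_F^2\|B\|_F^2\le\frac Cd\|A\|_F^2\|B\|_F^2 .\tag{12}$$
With $A=B=\bar K^{-1/2}$, this shows that $K\succeq\bar K/2$ with probability tending to one in the iterated limit.

Let $\bar W$ consist of the first $N+d$ rows of $\Lambda\Psi\bar K^{-1}$. The corresponding rows of $W$ form $\bar W-\bar W(K-\bar K)K^{-1}$. Use (12) with $A=\bar W$ and $B=\bar K^{-1/2}$, together with $\|\bar K^{1/2}K^{-1}\|\le2\|\bar K^{-1/2}\|$. These rows therefore have norm $(1+O_P(d^{-1/2}))\|\bar W\|_F$.

The other rows have $\lambda_k\le1$, so they contribute at most $\operatorname{tr}K^{-1}\le2\operatorname{tr}\bar K^{-1}$ to $V$. The same estimates hold for $K'$ with the same $\bar W$, which proves (11). $\square$

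### A.4 Absence of Atoms

In this subsection the design is Gaussian.

**Lemma A.8.** For fixed $j$, the $j$-th largest singular value of $W$ satisfies $\sqrt N/s_j(W)=O_P(1)$.

*Proof.* Let $\Psi_H$ and $W_H$ consist of the first $h$ rows, and put $T=\sum_{k>h}\lambda_k\psi_k\psi_k^\top$. Then $W_H^\top\Psi_H=I-K^{-1}T$.

For fixed $l$, let $P$ project onto the $l$ lowest eigenvectors of $\Psi_H^\top\Psi_H$. Since $|h-N|$ is bounded, (F5) and interlacing give $\|\Psi_HP\|=O_P(N^{-1/2})$. The nuclear norm of $K^{-1}TP$ is at most
$$\|K^{-1}T^{1/2}\|_F\,\|T^{1/2}P\|_F\le\big(\operatorname{tr}K^{-1}\cdot\operatorname{tr}PT\big)^{1/2}.$$
This is $O_P(\sqrt l)$ uniformly in $l$, because $\mathbb E\operatorname{tr}PT\le4Dl$.

Hence, for large $l$ and with probability close to one, $|K^{-1}Ty|\le|y|/2$ on a $j$-dimensional subspace of the range of $P$. On that subspace $|W_H^\top\Psi_Hy|\ge|y|/2$. So $s_j(W)\ge1/(2\|\Psi_HP\|)$. $\square$

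**Proposition A.9.** Every subsequential limit law of $V/N$ is atomless.

*Proof.* *Step 1: isolate the last sample.* Use tildes for the first $N-1$ samples. As functions of $\log\tau$, the sum $\sum L_k$ has derivative $-D$, and $D$ has derivative at most $D$ in absolute value. So removing a sample changes the width by at most $1$, and the preceding results apply to $\tilde W$.

Let $g$ be the last column of $\Psi$, and put $A=\tilde W\tilde W^\top/N$. Let $\Sigma$ be the positive semidefinite operator $\Lambda-\Lambda\tilde\Psi\tilde K^{-1}\tilde\Psi^\top\Lambda$, rescaled to have norm $1$. Write $q_B(x)=x^\top Bx$. By block inversion, the last column of $W$ is $w=\Sigma g/q_\Sigma(g)$, and the other columns form $\tilde W-wg^\top\tilde W$. Therefore
$$\frac VN=\operatorname{tr}A+\Xi(g)+\frac{|w|^2}N,\qquad\Xi=\frac{q_A\,q_{\Sigma^2}-2\,q_{A\Sigma}\,q_\Sigma}{q_\Sigma^2}.\tag{13}$$

By rotational invariance, $|w|$ has the law of $|Wy|/|y|$ for an independent Gaussian $y\in\mathbb R^N$. By Proposition A.7 and Lemma A.8, both $|w|$ and $1/|w|$ are tight. Now $q_\Sigma(g)\le|w|^{-2}$, while $q_\Sigma(g)$ has conditional mean $\operatorname{tr}\Sigma$ and variance at most $2\operatorname{tr}\Sigma$. So $\operatorname{tr}\Sigma$ is tight.

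Thus, for each $\delta>0$, there are $R,c>0$ such that for large $N$, with probability at least $1-\delta$:

- $\operatorname{tr}\Sigma+\operatorname{tr}A\le R$;
- some unit vector $u'$, orthogonal to all eigenvectors of $\Sigma$ with eigenvalue above $\frac12$, has $q_A(u')\ge c$.

The second property follows from Lemma A.8 with $j>2R$. By (13), it suffices to show that $\sup_x\mathbb P(|\Xi(g)-x|\le\epsilon)\to0$ as $\epsilon\to0$, uniformly over deterministic pairs $(\Sigma,A)$ with these properties.

*Step 2: reduce to an algebraic identity.* Suppose that this fails along a sequence of pairs. Let $u$ be a unit vector with $\Sigma u=u$. Choose a three-dimensional subspace $E$ containing $u,u',\Sigma u'$, and identify it with $\mathbb R^3$.

Given the component of $g$ orthogonal to $E$, the four forms in (13) are polynomials of degree at most two on $E$, with tight coefficients. We can therefore fix these components so that the coefficients stay bounded and the conditional probabilities stay bounded below. Pass to a subsequence along which the coefficients and the coordinates of $u,u',\Sigma u'$ converge.

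The limiting denominator is nonzero, since $q_\Sigma(u)=1$. The limiting rational function equals a constant $x$ on a set of positive measure, and hence identically. Comparing terms of degree four, the limiting quadratic forms on $E$ satisfy
$$q_A\,q_{\Sigma^2}-2\,q_{A\Sigma}\,q_\Sigma=x\,q_\Sigma^2.\tag{14}$$

*Step 3: the identity is impossible.* In the limit, put $\alpha=q_A(u)$, $\beta=q_\Sigma(u')$ and $\gamma=q_{\Sigma^2}(u')\le\beta/2$. Evaluating (14) at $u$ gives $x=-\alpha$.

If $\beta=0$, then $\Sigma u'\to0$. Evaluating (14) at $u+u'$ gives $q_A(u')=0$, a contradiction.

If $\beta>0$, then $q_\Sigma$ is positive semidefinite of rank at least two, so it is irreducible over $\mathbb R$. By (14) it divides $q_Aq_{\Sigma^2}$. It is not proportional to $q_{\Sigma^2}$, since the two agree at $u$ and differ at $u'$. Hence $q_A=\alpha q_\Sigma$.

It follows that $q_A(u')=\alpha\beta$. Polarizing at $(u',\Sigma u')$ also gives $q_{A\Sigma}(u')=\alpha\gamma$. Now (14) at $u'$ reads $\alpha\beta(\beta-\gamma)=0$. Again $q_A(u')=0$, a contradiction. $\square$

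### A.5 Proofs of the Main Theorems

*Theorem 4.2.* Part 1 is Proposition A.3. In part 2 the width is bounded, so Propositions A.7 and A.9 apply. If $v\ne o(N)$, part 2 holds along a subsequence, which rules out a deterministic equivalent.

*Theorem 4.1.* A sequence of counterexamples with $C\to\infty$ would have a subsequence with $D\to\infty$ or with $D$ bounded. In the first case, Proposition A.3 and $1+v=(N-\frac12)/D$ bound all three ratios. In the second case $v\asymp N$, and $V/N$ is tight with no limiting mass at zero. Lemma A.6 then bounds the other two ratios.

*Theorem 4.3.* Split into the same two cases. If $D\to\infty$, both $\log V-\log v$ and $\log V^g-\log v$ tend to zero in probability. If $D$ is bounded, use Proposition A.7 and the absence of mass at zero.

For $\lambda_k=e^{-ak}$ we have $D\le2/(1-e^{-a})$. Fix $d$ in (11) and $J$ in Lemma A.5. Count the indices of the modified spectrum backwards from $N+2d$. The reciprocal eigenvalues are then proportional to an initial segment of one fixed summable sequence. Hence the weights $\pi_S$ in (9) converge in total variation, and $J^{-1}\sum_j|c_j|^2$ converges in law in the i.i.d. model. Letting $J\to\infty$ and then $d\to\infty$ shows that all subsequential limits of $V/N$ coincide. $\square$

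## B Technical Lemmata

Here $\psi\in\mathbb R^N$ denotes one row of a design satisfying Assumption 3.1. We use five published facts.

**(F1) Hanson–Wright [17].** For a fixed matrix $B$,
$$\mathbb P(|\psi^\top B\psi-\operatorname{tr}B|>t)\le2\exp\big(-c\min(t^2/\|B\|_F^2,\ t/\|B\|)\big).$$
In particular, $\operatorname{Var}(\psi^\top B\psi)\le C\|B\|_F^2$.

**(F2) [18, Theorem 5.39].** An $n\times m$ matrix with independent isotropic sub-Gaussian rows satisfies $\sqrt n-C\sqrt m-t\le s_{\min}\le s_{\max}\le\sqrt n+C\sqrt m+t$ with probability at least $1-2e^{-ct^2}$.

**(F3) Esseen [19].** A random vector $Y\in\mathbb R^p$ satisfies $\mathbb P(|Y|\le\epsilon)\le C_p\,\epsilon^p\int_{|t|\le1/\epsilon}|\mathbb Ee^{i\langle t,Y\rangle}|\,dt$.

**(F4) Marchenko–Pastur [20, Chapter 3].** Let $X$ be $n\times N$, satisfy Assumption 3.1, and have $n/N\to1$. The spectral distribution of $XX^\top/N$ converges in probability to the density $(2\pi)^{-1}\sqrt{(4-x)/x}$ on $(0,4)$.

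**(F5) Szarek [21].** For fixed $l$, the $l$-th smallest singular value of an $N\times N$ standard Gaussian matrix is $O_P(N^{-1/2})$.

Call a unit vector *spread* if its distance from every vector with at most $\rho N$ nonzero coordinates exceeds $\rho$. A subspace is spread if all its unit vectors are. The next lemma fixes $\rho=\rho(\kappa)$.

**Lemma B.1 (cf. [10]).** There are $\rho,c>0$ such that the following holds for large $N$ and any fixed set $I$ of at least $N/3$ rows. With probability at least $1-e^{-cN}$, every unit vector $x$ that is not spread has $|\Psi_Ix|^2\ge cN$.

*Proof.* We may take $|I|=n=\lceil N/3\rceil$. For small $\rho$, (F2) and a union bound over at most $e^{\rho\log(e/\rho)N}$ supports give $|\Psi_Iy|\ge\frac12\sqrt n\,|y|$ for all $\rho N$-sparse $y$. Also $\|\Psi_I\|\le C\sqrt N$ by (F2). Hence $|\Psi_Ix|\ge\frac12\sqrt n(1-\rho)-C\rho\sqrt N$. $\square$

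**Lemma B.2.** Fix an integer $a\ge2$. Let $B\succeq0$ have spread range, trace $1$ and norm at most $1/(2a+1)$. Then $q=\psi^\top B\psi$ satisfies
$$\mathbb P(q\le1/N)\le C_aN^{-a},\qquad\mathbb E[q^{-a};\,q>1/N]\le C_a.$$

*Proof.* It suffices to bound $\mathbb E(q+1/N)^{-a}$. Let $p=2a+1$. The matrix $B$ is a convex combination of matrices $UU^\top/p$, where $U$ has $p$ orthonormal columns in the range of $B$. By convexity, we may assume $B=UU^\top/p$.

Fewer than $\rho N$ rows $u_i$ of $U$ have $|u_i|^2>p/(\rho N)$. Since the range is spread, the other rows satisfy $\sum\langle u_i,t\rangle^2\ge\rho^2|t|^2$. Each entry of $\psi$ has characteristic function bounded in modulus by $e^{-s^2/4}$ for $|s|\le c$. So that of $U^\top\psi$ is bounded by $e^{-\rho^2|t|^2/4}$ for $|t|\le c_a\sqrt N$.

By (F3), $\mathbb P(|U^\top\psi|\le\epsilon)\le C_a\epsilon^p$ for $\epsilon\ge N^{-1/2}$. Integrating this bound, with $p>2a$, proves the claim. $\square$

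**Lemma B.3.** Fix integers $a\ge2$ and $p\ge2a$, and let $X$ consist of $N-p$ rows of the design. There is an event $\Omega$, determined by $X$ and holding whp, on which $X$ has full rank and the columns $x_k$ of $X^+$ satisfy $\mathbb E[|x_k|^{2a};\Omega]\le C_ap^{-a}$.

*Proof.* Let $P_k$ project onto the orthogonal complement of the rows of $X$ other than $\psi_k$. It has rank at least $p+1$, and by Lemma B.1 its range is spread outside probability $e^{-cN}$. Apply Lemma B.2 to $P_k/\operatorname{tr}P_k$ and take a union bound over $k$. On the resulting event every $\psi_k^\top P_k\psi_k$ is positive. So $X$ has full rank and $|x_k|^{-2}=\psi_k^\top P_k\psi_k$, which gives the bound. $\square$
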